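# On Forgetting and the Convergence of Fictitious Play in Coordination Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players choose approximate best replies, with occasional errors, to weighted averages of each other's past play. Suppose they use the same predetermined weights, and the weight on each past period decreases to zero. It is shown that they can learn to coordinate in every coordination game, with arbitrarily small errors, if and only if these weights make every coin, however seldom it lands heads, look nearly two-headed infinitely often. For windows and for discounting with a nondecreasing memory length $m_t$, the condition is $\liminf m_t/\log t=0$. For this class of rules, the result proves and sharpens the conjecture of Foster and Young that rapid forgetting is necessary. If the players discount at different rates there is exactly one exception: an unbounded ratio of memory lengths replaces both forgetting and noise. It is also shown that long memory can prevent coordination in almost every large coordination game when the sample size is fixed and at least two, and that small noise does not restore convergence in the merry-go-round game.

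---

Fictitious play converges in zero-sum games (Robinson, 1951) and in games with identical interests (Monderer and Shapley, 1996), but Foster and Young (1996) found coordination games in which it cycles forever. Yet players who reply to small random samples from a bounded stretch of the past reach an equilibrium in every coordination game (Young, 1993). Foster and Young conjectured that the contrast reflects a general law: a rule that coordinates with probability one in all such games must be noisy, and must have finite memory or discount the past fast enough. They also conjectured that noise without forgetting fails in their merry-go-round game.

How fast is fast enough? We shall answer this question for rules that usually choose nearly best replies to a weighted average of past play, with weights fixed in advance.[^1] Theorem 1 gives a necessary and sufficient condition when the players share an arbitrary fading memory. Theorem 2 gives one when they discount at different rates, and shows that the conjecture then has one exception. Theorem 3 shows that for sampling rules, noise and forgetting trade off through the product of sample size and memory length. Theorem 4 shows that, for a fixed sample size of at least two, the difficulty is present in almost every large coordination game. Theorem 5 proves the merry-go-round conjecture for small noise.

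An $n\times n$ two-person game is a *coordination game* if its strategies can be indexed so that every *diagonal* pair $(i,i)$ is a strict Nash equilibrium. The players, Row and Column, *coordinate* if from some period on they always play the same diagonal pair.

A *memory* is a fixed sequence $w=(w_t)$, where $w_t$ is a probability distribution on the periods $1,\dots,t$. We write $w_t(H)$ for the weight of a set $H$ of periods. The memory is *fading* if, for every $s$, the weight $w_t(s)$ is nonincreasing in $t\ge s$ and tends to zero. Row's *belief* $q_t$ is the $w_t$-weighted frequency distribution of Column's choices. Column's belief $p_t$ is defined likewise from his memory $w'$.

Two examples will recur. A *schedule* is a sequence with $m_1=1$ and $m_{t+1}\in\{m_t,m_t+1\}$. The *window* memory gives equal weight to the last $m_t$ periods. The *discounted* memory gives weight $1/m_t$ to period $t$ and multiplies all earlier weights by $1-1/m_t$. Both are fading, and both reduce to the equal weights of fictitious play when $m_t=t$. In both,

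$$\max_s w_t(s)\le 1/m_t,\qquad w_t(\text{last } l \text{ periods})\ge 1-e^{-l/m_t}. \tag{1}$$

As in Foster and Young, play begins with an arbitrary finite *initial history*, after which a learning rule takes over. Given $\varepsilon>0$, a player *errs* in period $t+1$ if her choice is not an $\varepsilon$-best reply to her belief at date $t$. A rule is *$\varepsilon$-rational* if in each period, conditional on all that has happened, each player errs with probability at most $\varepsilon$. Nothing else is assumed about the rule. Large samples, small trembles and small payoff shocks all give rules of this kind.

The players' memories are *adequate* if, for every coordination game and every $\varepsilon>0$, some $\varepsilon$-rational rule coordinates with probability one from every initial history.

A game is a *trap* for their memories if there are $\varepsilon,\eta>0$ with the following property. For each $\alpha<1$ there is an initial history from which, under every $\varepsilon$-rational rule, the probability is at least $\alpha$ that

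- no later belief puts more than $1-\eta$ on any one strategy, and
- diagonal pairs are played only in periods when somebody errs.

Fading memories that have a trap are not adequate. Moreover, an $\varepsilon$-rational rule that gives every finite history positive probability is caught with positive probability when it starts from scratch.

## 2. The hide-and-seek game.

Fix an integer $L\ge3$ and put $\theta=1/L$. Two rivals live in a town with $L^2$ hiding places. Every day each of them may adopt a *plan* $(x,S)$, which is to hide at $x$ and have a set $S$ of $L$ places searched. A player gains 1 for finding the rival and loses 1 for being found. Alternatively a player may make an *offer* $\sigma^*$, proposing peace on terms tailored to one particular plan $\sigma$. The offer benefits both if the rival is using exactly that plan. Otherwise it is very costly to the one who made it. The game is symmetric, and its payoffs are shown in Table 1.

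| | rival's plan $\tau=(y,S')$ | rival's offer $\tau^*$ |
|---|---|---|
| own plan $\sigma=(x,S)$ | $\mathbf 1\{y\in S\}-\mathbf 1\{x\in S'\}$ | $\theta$ if $\sigma=\tau$, otherwise $0$ |
| own offer $\sigma^*$ | $2$ if $\sigma=\tau$, otherwise $-4L$ | $-4L$ |

Table 1. A player's payoff in the hide-and-seek game.

The strategies $\sigma$ and $\sigma^*$ are strict best replies to each other, so this is a coordination game. Its diagonal pairs are $(\sigma,\sigma^*)$ and $(\sigma^*,\sigma)$. The same is true of every game in the open set $\mathcal G_L$ obtained by changing each payoff by less than $\theta/2$.

The condition on memory makes no reference to games. Toss a coin independently in each period, with probability $\delta$ of heads, and call the set $H$ of periods showing heads a *$\delta$-set*. For a fading memory, the zero-one law shows that

$$\kappa(\delta)=\limsup_{t\to\infty} w_t(H)$$

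is almost surely constant. It is nondecreasing in $\delta$. Call the memory *impressionable* if $\kappa(\delta)=1$ for every $\delta>0$.

**Theorem 1.** *Let the players have the same fading memory. If it is impressionable, it is adequate. If it is not, then for all large $L$ every game in $\mathcal G_L$ is a trap for it.*

**Proof.** Suppose the memory is impressionable, and fix a coordination game and $\varepsilon\in(0,1)$. Choose $\eta>0$ so that, for each player and each $i$, strategy $i$ is the unique best reply to any belief with weight at least $1-\eta$ on $i$. Call date $t$ *settled* if $p_t(i)\ge1-\eta$ and $q_t(i)\ge1-\eta$ for some $i$. After a settled date, let both players choose best replies. After any other date, let each independently choose a best reply with probability $1-\varepsilon$ and experiment with a uniformly random strategy with probability $\varepsilon$.

A settled date is followed by $(i,i)$. Since old weights do not increase, the next date is settled too, and the players coordinate. Now draw all potential experiments in advance. The periods in which both players would experiment with strategy 1 form an $(\varepsilon/n)^2$-set $H$. If no date were settled, $(1,1)$ would be played in every period of $H$ after the initial history. Since $\limsup w_t(H)=1$ and the weight of the initial history vanishes, this has probability zero.

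For the converse, fix a game in $\mathcal G_L$. Given a belief about the rival, let $h(y)$ be the probability that he hides at $y$, and $c(x)$ the probability that he searches $x$. The expected payoff of the plan $(x,S)$ is

$$\sum_{y\in S}h(y)-c(x)$$

plus a term between $-\theta/2$ and $3\theta/2$. Call a plan *sensible* if its expected payoff is within $\theta$ of that of the best plan. A sensible plan maximizes the displayed expression to within $3\theta$. Some place has $c(x)\le\theta$, and every $S$ contains a place with $h(y)\le\theta$. It follows that

(a) a sensible plan hides at a place with $c(x)\le4\theta$;

(b) a sensible plan searches every place with $h(y)>4\theta$.

If every $h(y)$ is at most $1-\theta$, then each offer yields at most $-2+\theta/2$, while each plan yields at least $-1-\theta/2$. Hence

(c) if $h(y)\le1-\theta$ for all $y$, every $\theta$-best reply is a sensible plan.

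Call a period *regular* if both players choose sensible plans, counting all plans as sensible in period 1. There are histories of every length with only regular periods. Let $E$ denote the set of irregular periods. Write

$$w_t^+(E)=\max_{u,v}\,w_t(E\cup\{u,v\}),$$

and define $w_t'^{\,+}$ in the same way. Let $h_t(x)$ be the weight that Column's belief at date $t$ gives to Row's hiding at $x$, with $h_0(x)=0$. We state the key estimate for two memories, as it will be needed in that form later.

**Lemma 1.** *Let $w$ and $w'$ be fading. Along any history, for every $t$ and $x$, there is a possibly empty interval of periods $I$, ending at a date $b\le t$, such that*

$$w_b(I\setminus E)\le4\theta\qquad\text{and}\qquad h_t(x)\le4\theta+w'_b(I\setminus E)+w_t'^{\,+}(E).$$

*In particular, if $w=w'$ then $h_t(x)\le8\theta+w_t^+(E)$. The same holds with the players exchanged.*

**Proof.** Let $r\le t$ be the last date with $h_r(x)\le4\theta$. Let $u$ be the last regular period among $r+2,\dots,t$ in which Row hides at $x$. Put $b=u-1$ and $I=\{r+2,\dots,b\}$. If there is no such $u$, let $I$ be empty.

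For $s\in I$ we have $h_{s-1}(x)>4\theta$. By (b), Column searches $x$ in every regular period of $I$. Yet hiding at $x$ is part of a sensible plan for Row in period $b+1$. By (a), $w_b(I\setminus E)\le4\theta$.

Now divide the periods up to $t$ in which Row hides at $x$ into three groups. Those up to $r$ had $w'$-weight at most $4\theta$ at date $r$. Those in $I\setminus E$ had weight at most $w'_b(I\setminus E)$ at date $b$. Neither weight has increased since. All the others belong to $E\cup\{r+1,u\}$. This proves Lemma 1.

Thus, however the irregular periods are placed, the regular ones cannot build up a concentrated belief, apart from the effect of two periods. The next lemma disposes of those two.

**Lemma 2.** *If $w$ is fading and $H$ is a $(\delta/2)$-set, then $\limsup w_t^+(H)\le\kappa(\delta)$ almost surely.*

**Proof.** Condition on $H$, and let $\kappa^+=\limsup w_t^+(H)$. The weight of any finite set tends to zero. We can therefore choose dates $t_1<t_2<\cdots$, and sets $U_l\subset(t_{l-1},t_l]$ of at most two periods each, such that $w_{t_l}(H\cup U_l)\to\kappa^+$. Let $H'$ be an independent $(\delta/2)$-set. The events $U_l\subset H'$ are independent and have probability at least $\delta^2/4$, so infinitely many occur. Hence $\limsup w_t(H\cup H')\ge\kappa^+$. But unconditionally $H\cup H'$ is a $\delta'$-set with $\delta'\le\delta$. This proves Lemma 2.

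To complete the proof of the theorem, suppose $\kappa(\delta)<1$. Take any $L$ with $\kappa(\delta)<1-9\theta$, and let $\varepsilon=\min(\theta,\delta/4)$. By Lemma 2 there is a $T$ such that a $(\delta/2)$-set $H$ satisfies

$$w_t^+(H)\le1-9\theta\quad\text{for all }t\ge T \tag{2}$$

with probability at least $\alpha$. Begin with $T$ regular periods, and continue with any $\varepsilon$-rational rule. The conditional probability that somebody errs is always at most $\delta/2$. By the usual coupling, $H$ can be constructed so that it contains every period with an error.

Assume (2), and suppose that all irregular periods up to some $t\ge T$ lie in $H$, as is true for $t=T$. By Lemma 1, neither belief at date $t$ puts more than $1-\theta$ on any hiding place. By (c), period $t+1$ is regular unless somebody errs. So the supposition holds for $t+1$, and hence for all $t$. No plan ever has weight above $1-\theta$, and by (2) no offer does, since offers occur only in irregular periods. Finally, a diagonal pair contains an offer, so it requires an error. This completes the proof of Theorem 1.

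The condition is easy to apply. If no weight exceeds $1/m$ and $H$ is a $\delta$-set, then

$$\Pr\{w_t(H)\ge a\}\le(e\,\delta^{a})^{m}. \tag{3}$$

Indeed, convexity gives $\delta(\delta^{-mw_t(s)}-1)\le mw_t(s)$. Hence $\mathbb E\,\delta^{-mw_t(H)}\le e^m$, and (3) follows from Markov's inequality.

**Corollary.** *A common window or discounted memory is adequate if and only if $\liminf m_t/\log t=0$. A common memory with $w_t(s)$ proportional to $(t-s+1)^{-d}$, where $d\ge0$, is adequate if and only if $d>1$.*

**Proof.** Suppose $\max_s w_t(s)=O(1/\log t)$. For small $\delta$, (3) and the Borel–Cantelli lemma give $\kappa(\delta)\le1/2$. This proves both "only if" statements.

Suppose next that $m_T/\log T\to0$ along a sequence of dates. Fix $\delta,\eta\in(0,1)$ and put $l=\lceil m_T\log(1/\eta)\rceil$. Then $\delta^l=T^{-o(1)}$, so with probability tending to one there is a run of $l$ heads between $T/2$ and $T$. At the end of that run, (1) gives $w_t(H)\ge1-\eta$. Hence $\kappa(\delta)=1$.

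If $d>1$, a fixed number of most recent periods always carries weight at least $1-\eta$, and runs of that length occur infinitely often. This proves the corollary.

Finite memory is therefore not needed. On the other hand, players who remember even the last $\frac{1}{100}\log t$ periods remember too much.

## 3. Unequal memories.

Suppose now that one player has a much longer memory than the other. Her beliefs move so slowly that, if she is slightly reluctant to change her action, she appears to him to be standing still. Under discounting this turns out to be the only substitute for forgetting.

**Theorem 2.** *Discounted memories with schedules $m_t$ and $m_t'$ are adequate if and only if*

$$\liminf_{t\to\infty}\ \frac{\min(m_t,m_t')}{\max(m_t,m_t',\log t)}=0. \tag{4}$$

*If $m_t/m_t'$ or its reciprocal is unbounded, a deterministic rule suffices. If (4) fails, then for all large $L$ every game in $\mathcal G_L$ is a trap.*

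**Proof.** Suppose first that $m_t/m_t'$ is unbounded. Fix a coordination game. Reducing $\varepsilon$ if necessary, choose $\eta\in(0,1)$ so that $i$ is the only $\varepsilon$-best reply to any belief with weight at least $1-\eta$ on $i$. Let each player repeat her last choice as long as it is an $\varepsilon$-best reply, and otherwise switch to a best reply.

We claim that the players coordinate if, at some date $t$ after the initial history, Row goes on to play the same strategy $i$ for $l+1$ periods, where $l=\lceil m_t'/\eta\rceil$. At date $t+l$, Column's weight on the periods up to $t$ is at most

$$\prod_{j=1}^{l}\Big(1-\frac1{m_t'+j}\Big)=\frac{m_t'}{m_t'+l}\le\eta .$$

So the next outcome is $(i,i)$. This moves both beliefs in a straight line toward the pure strategy $i$. The set of beliefs to which $i$ is an $\varepsilon$-best reply is convex and contains that pure strategy. Hence $(i,i)$ is repeated forever, as claimed.

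Put $c=3/\eta$, so that $l+1\le cm_t'$, and take a date $t$ at which $m_t/m_t'$ is very large. Either the claim applies at $t$, or Row switches to an exact best reply after some date $s$ with $t<s\le t+cm_t'$. In the latter case $m_s'\le(1+c)m_t'$. Her belief moves by at most $1/m_t$ per period in total variation. She therefore keeps the new strategy for at least $c'm_t$ periods, where $c'>0$ depends only on $\varepsilon$ and the game. This exceeds $cm_s'$ when $m_t/m_t'$ is large, so the claim applies at $s$. The case in which $m_t'/m_t$ is unbounded is symmetric.

If both ratios are bounded and (4) holds, then $\liminf\max(m_t,m_t')/\log t=0$. The runs of heads used in the corollary then carry weight $1-\eta$ in both memories at once, so the rule in the proof of Theorem 1 coordinates.

Finally, suppose (4) fails. Then for some $K\ge1$ both ratios are at most $K$, and both lengths are at least $(\log t)/K$. For an interval $I$ ending at $b$ we have

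$$w_b'(I)\le Kw_b(I). \tag{5}$$

To see this, extend the interval one period at a time. Adding period $s$ changes its weights from $x,x'$ to $x+(1-x)/m_s$ and $x'+(1-x')/m_s'$. Suppose $x'\le Kx$. If $Kx\ge1$ the inequality clearly persists. Otherwise the new value of $x'$ is at most $Kx+(1-Kx)K/m_s$, which is at most $K$ times the new value of $x$.

Take $L\ge8+5K$. By (3), if $\varepsilon\le\theta$ is small enough, a $2\varepsilon$-set $H$ almost surely has weight at most $\theta$ in both memories at all late dates. Choose $T$ so that this holds from $T$ on with probability at least $\alpha$, and so that $m_T,m_T'\ge L$. Begin with $T$ regular periods, and let $H$ contain all errors. As long as the irregular periods lie in $H$, we have $w_b(E)\le\theta$ at all dates $b$ so far. Lemma 1 and (5) then give

$$h_t(x)\le4\theta+K(4\theta+\theta)+3\theta\le1-\theta ,$$

and likewise for the other player. The induction in the proof of Theorem 1 now applies. This completes the proof of Theorem 2.

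For example, take $m_t=t$ and $m_t'=\lceil\sqrt t\,\rceil$. Neither memory is adequate when both players use it. Together they lead to coordination in every coordination game, with no noise at all.

## 4. Sampling.

The successful rule in Theorem 1 was designed for the purpose. For windows and discounting, a familiar rule does as well. Let $k_t$ be a nondecreasing sequence of positive integers. In *sampled play*, after period $t$ each player draws $k_t$ periods from $w_t$, all draws being independent. She then chooses a best reply to the other's play in the sample, breaking ties in any way. Larger samples mean less noise.

**Theorem 3.** *Consider sampled play with a common window or discounted memory.*

*(i) If $m_t\ge2$ and $k_tm_t\le\frac17\log t$ for all large $t$, the players coordinate with probability one, in every coordination game and from every initial history.*

*(ii) There are a coordination game and a constant $C$ with the following property. If $k_t\ge C$, $m_t\ge C$ and $k_tm_t\ge C\log t$ for all large $t$, then for each $\alpha<1$ there is an initial history from which the players fail to coordinate with probability at least $\alpha$.*

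**Proof.** (i) Let $T$ be large, and put $k=k_{2T}$, $m=m_{2T}$ and $\ell=\lceil T^{1/8}\rceil$. Cut $(T,2T]$ into trials of $\ell+2$ periods, discarding any remainder. Let $i$ be Row's choice in the first period of a trial. Suppose that in the second period Column samples only the first. Suppose that in the third he does so again, while Row samples only the second. This has probability at least $(2m)^{-3k}$, and it makes the third outcome $(i,i)$.

By (1), a run of $l$ outcomes $(i,i)$ is extended with probability at least $(1-e^{-l/m})^{2k}$. Also

$$\sum_{l\ge1}-\log(1-e^{-l/m})\le m\int_0^\infty-\log(1-e^{-x})\,dx=\pi^2m/6 .$$

So, whatever its past, a trial ends with a run of length $\ell$ with probability at least

$$(2m)^{-3k}e^{-\pi^2km/3}\ge e^{-6km}\ge(2T)^{-6/7}.$$

There are about $T^{7/8}$ trials, so one succeeds with probability tending to one. After the first success, the run can be broken only by drawing a period that precedes it. By (1), the probability that this ever happens is at most

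$$\sum_{l\ge\ell}2\log(2T+l)\,e^{-l/\log(2T+l)},$$

which tends to zero. Letting $T\to\infty$ proves (i).

(ii) Take the hide-and-seek game with $L=20$. By Hoeffding's inequality there is a $\beta>0$ such that, when $k_s$ is large, the probability that somebody fails to choose a $\theta$-best reply in period $s+1$ is at most $e^{-\beta k_s}$. Choose $C\ge\max(8,32/\beta)$ so that this holds for $k_s\ge C$. After a long initial history, these failures can be embedded in a set $H$ that contains each period $s+1$ independently with probability $e^{-\beta\max(k_s,C)}$.

If $m_t\ge t/5$, then (3) gives $\Pr\{w_t(H)\ge1/4\}\le e^{-t/5}$. Otherwise put $r=\lfloor t/2\rfloor$. By (1), the periods up to $r$ have weight less than $1/8$. Applying (3) to the remaining periods gives, for large $t$,

$$\Pr\{w_t(H)\ge1/4\}\le e^{m_t(1-\beta k_r/8)}\le e^{-\beta k_rm_r/16}\le r^{-2}.$$

Thus almost surely $w_t^+(H)\le1/2<1-9\theta$ for all large $t$. The argument following (2) applies, and this completes the proof of Theorem 3.

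## 5. The typical coordination game.

Foster and Young caution that special examples say little about coordination games at large. We now show that, for players with a fixed sample size and a long memory, most large coordination games are hard to learn. The two memories may differ and need not be fading.

**Theorem 4.** *Fix a sample size $k\ge2$. Among $n\times n$ coordination games with payoffs in $[0,1]$, the proportion by volume having the following property tends to one as $n\to\infty$. Suppose each player's memory satisfies*

$$\max_s w_t(s)\le\frac{1}{4n^2(\log n)^2\log t}\quad\text{for all large }t.$$

*Suppose they use sampled play, except that with a fixed probability $\delta\ge0$ each independently chooses uniformly at random. Then for every $\alpha<1$ there is an initial history from which, with probability at least $\alpha$, the conditional probability of a diagonal outcome is less than $2/n$ in every later period.*

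**Proof.** Norms are Euclidean or the corresponding operator norms, and implied constants depend only on $k$. "With high probability" means with probability tending to one as $n\to\infty$. Let $u$ be the uniform mixed strategy, let $r=1/\log n$, and let $B(r)$ be the set of mixed strategies within $r/\sqrt n$ of $u$. Let $F(q)$ be the distribution of Row's best reply to a sample from $q$. Ties occur only in a null set of games.

**Lemma 3.** *With high probability, $F$ maps $B(r)$ into $B(r/2)$.*

**Proof.** The columns of Row's payoff matrix are independent. They can be written as $a_{jj}=M_j$ and $a_{ij}=M_j(1-V_{ij})$ for $i\ne j$. Here $M_j$ has the law of the largest of $n$ uniform variables, the $V_{ij}$ are uniform on $[0,1]$, and all are independent. Adjoin independent uniform variables $V_{jj}$.

For a sample $J=(j_1,\dots,j_k)$, let $\beta'(J)$ be the row $i$ that minimizes $\sum_l M_{j_l}V_{ij_l}$. The true best reply $\beta(J)$ minimizes the same sum with each $V_{jj}$ replaced by zero. Hence $\beta(J)=\beta'(J)$ unless $\beta(J)\in J$. The vectors $c_j=(M_jV_{ij})_i$ are independent and identically distributed, with exchangeable coordinates.

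Put $\rho=(2k\log n/n)^{1/k}$. Call $J$ *good* if $M_j\ge1/2$ for all $j\in J$ and some row $i$ has $V_{ij}\le\rho$ for all $j\in J$. For large $n$, this fails with probability at most $k2^{-n}+(1-\rho^k)^n\le2n^{-2k}$. Say that $i$ is *linked* to $j$ if $V_{ij}\le2k\rho$ or $i=j$. If $J$ is good, then $V_{\beta'(J),j}\le2k\rho$ for every $j\in J$, and $\beta(J)$ is linked to every $j\in J$. With high probability all samples are good, and no row or column has more than $\Delta=4k\rho n$ links. In that case no row is the reply, under $\beta$ or $\beta'$, to more than $\Delta^k$ samples.

Write $F(q)=Wq^{\otimes k}$, where column $J$ of $W$ is the unit vector $e_{\beta(J)}$. On the event just described, $\|W\|\le\Delta^{k/2}$. Let $P$ be the matrix whose $j$th column is the average of $e_{\beta(J)}$ over samples with $j_1=j$, and let $U$ be the matrix with every column equal to $u$. For $q=u+h\in B(r)$, expansion of the tensor power gives $F(q)=Pu+kPh$ plus a remainder of norm at most $(\Delta/n)^{k/2}2^kr^2$. Since $Uu=u$ and $Uh=0$,

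$$\sqrt n\,\|F(q)-u\|\le(1+kr)\|P-U\|+O(r^2\sqrt{\log n}).$$

The last term is $o(r)$. It therefore suffices to prove that $\|P-U\|/r\to0$ in probability.

Define $P'$ from $\beta'$ as $P$ was defined from $\beta$. If $\beta(J)\in J$, then $j_1$ is linked to $j_2$, or some $j_l$ with $l\ge2$ is linked to $j_1$. So the absolute column sums of $P-P'$ are $O(\rho)$. Its absolute row sums are at most $2n^{1-k}\Delta^k=O(\log n)$. Thus $\|P-P'\|=O(\sqrt{\rho\log n})$. Restricting the averages to samples with distinct entries changes each column of $P'$ by $O(1/n)$, and hence changes $P'$ by $O(n^{-1/2})$. Call the resulting matrix $Q$. From now on all samples have distinct entries.

Let $f_j=\mathbb E[e_{\beta'(J)}\mid c_j]$, where $j_1=j$. Write $Q-U=\Phi+R$, where $\Phi$ has columns $f_j-u$ and $R$ has columns $R_j=Q_j-f_j$.

*The matrix $\Phi$.* By considering $V_{ij_2}$, we see that the $i$th coordinate of $f_j$ is at most $2k\rho+\Pr\{J\text{ not good}\mid c_j\}$. Markov's inequality shows that, with high probability, $\|f_j-u\|^2\le3k\rho$ for all $j$. Let $\phi_j$ equal $f_j-u$ when this bound holds for $j$, and zero otherwise. Its coordinates are exchangeable and sum to zero, so $\|\mathbb E\phi_j\phi_j^{\top}\|\le3k\rho/(n-1)$.

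The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that independent positive semidefinite $n\times n$ matrices $X_j$ of norm at most $b$ satisfy

$$\mathbb E\Big\|\sum X_j\Big\|\le(e-1)\Big\|\sum\mathbb EX_j\Big\|+b\log n .$$

Taking $X_j=\phi_j\phi_j^{\top}$ shows that $\|\Phi\|=O(\sqrt{\rho\log n})$ in probability.

*The matrix $R$.* Two samples with different sets of entries have the same reply $\beta'$ with probability at most $3k\rho$. Indeed, the reply to the first is independent of some column of the second, and if the replies agree then the corresponding $V$ is at most $2k\rho$ or the second sample is not good. Put $Y_J=e_{\beta'(J)}-f_{j_1}$. Always $|\langle Y_J,Y_{J'}\rangle|\le2$. If $J$ and $J'$ have different sets of entries, then

$$\mathbb E|\langle Y_J,Y_{J'}\rangle|\le\mathbb E\langle e_{\beta'(J)}+f_{j_1},\,e_{\beta'(J')}+f_{j_1'}\rangle\le12k\rho . \tag{6}$$

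Here each of the four terms is a probability of the kind just bounded, since $f_j$ is the distribution of the reply to $c_j$ together with $k-1$ fresh independent columns.

Now $\|R\|^4\le\sum_{j,j'}\langle R_j,R_{j'}\rangle^2$. The expectation of the $(j,j')$ term is the average of

$$\mathbb E\big[\langle Y_{J_1},Y_{J_2}\rangle\langle Y_{J_3},Y_{J_4}\rangle\big]$$

over samples $J_1,J_3$ beginning with $j$ and $J_2,J_4$ beginning with $j'$. This expectation is zero if the last $k-1$ entries of one sample appear in none of the other three. Avoiding that requires at least two coincidences among the entries, which happens for a fraction $O(n^{-2})$ of the quadruples. By (6), each such quadruple contributes $O(\rho)$, unless $J_1,J_2$ have the same entries and so do $J_3,J_4$. These exceptions form a fraction $O(n^{-4})$ when $j\ne j'$ and $O(n^{-2})$ when $j=j'$. Summing, we get $\mathbb E\|R\|^4=O(\rho+1/n)$.

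All the bounds obtained are $o(r)$, which proves Lemma 3.

The lemma applies equally to Column. Fix a game in which it holds for both players. Modify the process by having a player choose uniformly in period 1 and whenever her belief is outside $B(r)$. All mixed strategies used in the modified process lie in $B(r/2)$, and so do their weighted averages. By the Azuma–Hoeffding inequality, a coordinate of a belief differs from the corresponding weighted average of mixed strategies by more than $r/(2n)$ with probability at most

$$2\exp\Big(-\frac{r^2}{2n^2\max_sw_t(s)}\Big)\le2t^{-2}$$

for large $t$. So for some $T$, both beliefs lie in $B(r)$ at all dates $t\ge T$ with probability at least $\alpha$. Some history of length $T$ gives this event conditional probability at least $\alpha$. From that history, the true and modified processes agree until a belief leaves $B(r)$. Finally, two mixed strategies in $B(r/2)$ produce a diagonal outcome with probability at most $(1+r^2/4)/n$. This completes the proof of Theorem 4.

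## 6. The merry-go-round game.

So far we have studied the failure to coordinate, which leaves open whether beliefs approach a mixed equilibrium. In the merry-go-round game of Foster and Young, they can stay away from all equilibria. There are $n=2k+1$ positions on a circle. (In this section $k$ is not a sample size.) A player whose partner is $D$ positions ahead, modulo $n$, receives $a(D)$, where

$$a(0)=6,\qquad a(k)=5,\qquad a(D)=4\ \text{ for the other } D \text{ in }\{1,\dots,k+1\},$$

and $a(D)=0$ for $k+2\le D\le2k$.

**Theorem 5.** *Let $n\ge7$ be odd, and let the players weight all past periods equally. There are $\varepsilon,\eta>0$ with the following property. For each $\alpha<1$, any history can be extended to an initial history from which, under every $\varepsilon$-rational rule, with probability at least $\alpha$ the beliefs fail to converge and stay at distance at least $\eta$ from every Nash equilibrium.*

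The process of Kaniovski and Young (1995), with a large sample and a small positive probability of a random choice, is $\varepsilon$-rational and gives every finite history positive probability. It therefore fails to converge with positive probability from every start.

**Proof.** Foster and Young describe a chase in which the players step forward alternately. We shall show that a self-similar chase exists and is stable, and then that it survives errors.[^2]

In each *stage* of the chase, label the positions so that the next player to move, the *mover*, is at $0$ and the other is at $k+1$. Record the history in a vector $v\in\mathbb R^{2n}$. For $0\le l\le2k$, let $v_{2l}$ count the other's visits to $k+1-l$, and let $v_{2l+1}$ count the mover's visits to $-l$. A period at $(0,k+1)$ adds $d=e_0+e_1$ to $v$. The mover's cumulative payoff advantage of position $1$ over position $0$ is

$$g(v)=v_0-v_2+2v_{2k}-6v_{2k+2}+4v_{4k},$$

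and $g(d)=1$. When the mover steps to $1$, the players exchange roles. Relabelling then replaces $v$ by its cyclic shift $Sv$, where $(Sv)_{l+1}=v_l$. An ideal stage ends when $g=0$, so it is described by the linear map

$$Mv=S(v-g(v)d).$$

Put $z(x)=\sum_{l=0}^{2n-1}x^lS^ld$. Its coordinates are $z_0=1+x^{2n-1}$ and $z_l=(1+x)x^{l-1}$ for $l\ge1$. Since $(I-xS)z(x)=(1-x^{2n})d$, the formula for the determinant of a rank-one perturbation gives $\det(I-xM)=g(z(x))=f(x)$, where

$$f(x)=1-x-x^2-(1+x)(6x^2-2)x^{2k-1}+(2+x)^2x^{4k-1}.$$

**Lemma 4.** *Let $\varphi=(\sqrt5-1)/2$. For $k\ge3$, $f$ has a simple zero $x\in(0.61,\varphi)$, and all its other zeros have larger modulus.*

**Proof.** Write $\omega=x^{2k-1}$. At $x=0.61$ we have $f\ge0.0179-0.375\omega+4\omega^2>0$. At $x=\varphi$ we have $f\le\omega(-0.47+0.39)<0$. Fix a zero $x$ between these points, and put

$$\gamma=1-x,\qquad\sigma=1-x-x^2>0,\qquad\tau=(2+x)^2x^{4k-1}.$$

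Then $\gamma<0.39$, $\omega<0.0902$, and $\sigma+\tau=(1+x)(6x^2-2)\omega<0.4722\,\omega$. Taking partial sums of coefficients,

$$\frac{f(xy)}{1-y}=1+\gamma y+\omega y^{2k-1}\big[2+2(1+x)y+(2+2x-6x^2)y^2\big]+\psi(y).$$

Here $\psi$ has $2k$ coefficients equal to $\sigma$, in degrees $2$ to $2k+1$, and $2k-1$ coefficients in $[-\tau,0]$, in degrees $2k+2$ to $4k$. Their absolute sum is at most $2k(\sigma+\tau)<0.256$, because $kx^{2k-1}$ decreases in $k$.

Multiply by $1-\gamma y$. The first two terms become $1-\gamma^2y^2$. The bracket becomes

$$2+4xy+(2x-4x^2)y^2-\gamma(2+2x-6x^2)y^3,$$

whose coefficients have absolute sum below $5.16$. So the product has constant term 1, and its other coefficients have absolute sum below

$$0.39^2+5.16\times0.0902+1.39\times0.256<0.98 .$$

It has no zero with $|y|\le1$. This proves Lemma 4.

Thus $\lambda=1/x<1.64$ is a simple, strictly dominant eigenvalue of $M$. Write $z=z(x)$. Let $v^*$ be $Sz$, scaled so that each player's counts sum to one. From $g(z)=0$ and $(I-xS)z=(1-x^{2n})d$ we obtain $g(v^*)=1-\lambda$ and $Mv^*=\lambda v^*$. The *ideal path* $v^*+sd$, $0\le s\le\lambda-1$, runs from a multiple of $Sz$ to a multiple of $z$.

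**Lemma 5.** *On the ideal path the unique best replies are $0$ for the mover and $k+1$ for the other, with two exceptions. At the start, $k$ ties with $k+1$. At the end, $1$ ties with $0$.*

**Proof.** By linearity and relabelling, it suffices to check the point $z$. Put $\zeta=x^2\in(0.372,0.382)$ and

$$A(D)=\sum_{l=0}^{2k}\zeta^la(D-l).$$

At $z$, the other's payoff from position $i$ is proportional to $A(-i)$. The mover's is proportional to $A(k-i)+\mu\,a(k-i+1)$, where $\mu=(1-x^{2n})/(x+x^2)\in(0,1.02)$.

We have $A(k)\ge5+4(\zeta+\zeta^2+\zeta^3)>7.24$. Table 2 bounds the remaining values. Its second and third lines use $a(-1)=a(-2)=0$. Its last line uses the fact that the payoffs 5 and 6 each occur once, at $l\ge1$ and $l\ge2$ respectively.

| $D$ | upper bound on $A(D)$ |
|---|---|
| $k+2,\dots,2k$ | $6\zeta/(1-\zeta)<3.71$ |
| $0$ | $6+6\zeta^3/(1-\zeta)<6.55$ |
| $1$ | $4+6\zeta+6\zeta^4/(1-\zeta)<6.51$ |
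| $2,\dots,k-1$ and $k+1$ | $4/(1-\zeta)+\zeta+2\zeta^2<7.15$ |

Table 2.

So the other's unique best reply is $i=-k$, which is position $k+1$. For the mover, positions $0$ and $1$ tie because $g(z)=0$, and their value is $A(k)+4\mu$. Position $k+1$ has value $A(2k)+6\mu$, which is smaller. Every remaining position has $a(k-i+1)\le4$ and $A(k-i)<A(k)$. This proves Lemma 5.

Consider vectors in which each player's counts sum to one, and let $\hat M$ be $M$ followed by rescaling to this form. It fixes $v^*$. The eigenvalues of its derivative there are other eigenvalues of $M$ divided by $\lambda$. Hence there are a norm and a constant $c<1$ such that $\|\hat Mv-v^*\|\le c\|v-v^*\|$ near $v^*$.

Choose a small $r>0$, then $\varepsilon$ much smaller than $r$, and then a large $T\ge1/\varepsilon$. Implied constants below depend only on $n$. Let $v(t)$ be the count vector at date $t$, and let $\tilde g(v)=g(S^{-1}v)$ be the other's cumulative advantage of $k+1$ over $k$. Say that date $t$ is *on track* if, in some labelling,

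$$\|v(t)/t-v^*\|\le r\quad\text{and}\quad\tilde g(v(t))\ge0 .$$

Any history can be extended to one that is on track at a large date $T$, by approximating a point just past the start of the ideal path. The errors can be embedded in a $2\varepsilon$-set. So for large $T$ the probability is at least $\alpha$ that, at every date $s\ge T$, at most $3\varepsilon s$ periods have contained an error. Assume this.

Let $t\ge T$ be on track, and let $t'$ be the first later date with $g(v(t'))\ge0$. We claim that $t'$ exists and is on track. Call a period *stray* if its outcome is not $(0,k+1)$. Follow the process until date $t'$, or date $2t$, or until $100\varepsilon t$ stray periods have occurred since $t$, whichever comes first. Up to that time,

$$v(s)=v(t)+(s-t)d+O(\varepsilon t). \tag{7}$$

Since $g(v(s))\le6$, it follows that $s\le\lambda t+O((r+\varepsilon)t)<2t$. It also follows that $v(s)/t$ is within $O(r+\varepsilon)$ of the ideal path. At most $6\varepsilon t$ of these periods contain errors.

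While $s\le(1+\lambda)t/2$, Lemma 5 shows that the mover's only $\varepsilon$-best reply is $0$, and that the other's lie in $\{k,k+1\}$. Thus $\tilde g$ rises by 1 in each period without error, and it falls by at most 6 in any period. Position $k$ is an $\varepsilon$-best reply only if $\tilde g\le2\varepsilon t$. So at most $38\varepsilon t+1$ of these periods are stray and free of error.

Afterwards the other's only $\varepsilon$-best reply is $k+1$, and the mover's lie in $\{0,1\}$. Now $g$ rises by 1 in each period without error, and it falls by at most 6 in any period. Position $1$ is an $\varepsilon$-best reply only if $g\ge-2\varepsilon t$. Once that happens, at most $38\varepsilon t+1$ periods without error remain until $t'$.

In all there are at most $82\varepsilon t+2<100\varepsilon t$ stray periods, so the process reaches $t'$. Since $g(v(t'))=O(1)$, equation (7) gives $Sv(t')=Mv(t)+O(\varepsilon t)$. Therefore

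$$\|Sv(t')/t'-v^*\|\le cr+O(\varepsilon)\le r,\qquad\tilde g(Sv(t'))=g(v(t'))\ge0 .$$

This proves the claim.

By induction the chase never ends, and up to relabelling the beliefs remain within $O(r+\varepsilon)$ of the rescaled ideal path. On that compact path every position has positive weight, while at most two are best replies. So the path is at a positive distance from the set of Nash equilibria, and for small $r$ the beliefs are too. At the start of each stage the mover's position is her unique best reply by a fixed margin. That position keeps changing, so the beliefs do not converge. This completes the proof of Theorem 5.

## 7. Relation to other learning models

Earlier positive results use bounded memory (Young, 1993) or, in potential games, inertia (Marden, Arslan and Shamma, 2009). The proof of Theorem 3(i) is a quantitative form of Young's argument that a lucky sequence of samples establishes a convention. The rule in Theorem 1 is a random search with a stopping condition, a device familiar from Hart and Mas-Colell (2006).

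The logarithmic scale has appeared in related settings. It is the window length at which moving averages of coin tosses cease to obey the strong law (Erdős and Rényi, 1970). It is the rate of population growth at which equilibrium selection becomes dependent on history in Sandholm and Pauzner (1998). In stochastic approximation, steps of size $o(1/\log t)$ let a recursion follow its mean dynamics and be captured by their attractors (Benaïm, 1999; Faure and Roth, 2010). Given a suitable attractor, that theory would yield the negative part of the corollary for a common discounted memory with $m_t/\log t\to\infty$. A general fading memory has no such recursion. Lemma 1 does not need one, and it remains useful when errors occupy nearly all of the memory. This is why the necessary condition meets the sufficient one.

That unequal speeds can help learning was shown by Leslie and Collins (2003) for smooth reinforcement learning in certain games, and by Sela and Herreiner (1999) for bounded against unbounded recall when all miscoordination payoffs are zero. Theorem 2 determines exactly when they help in all coordination games under discounting. For sampling dynamics in $2\times2$ coordination games, Arigapudi, Heller and Schreiber (2025) show that stable miscoordination requires a mixture of sample sizes. By Theorem 4, a single sample size is enough in almost every large game.

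Some limits should be noted. The constants in the two parts of Theorem 3 do not match. Theorem 5 concerns small noise only. Throughout, the weights are fixed in advance, so we have not treated players who decide what to forget in the light of what they have seen.

[^1]: Some restriction on the rules is needed. If one player never changes her action and the other makes best replies, they coordinate without noise or forgetting.

[^2]: The polynomial $f$ below corresponds to Foster and Young's recursion for the lengths of the stages. For the use of linear return maps to study cycles of fictitious play, see Krishna and Sjöström (1998) and Biggar and Papadimitriou (2026).
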